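# Negative-Order Rényi Entropy Is an Asymptotically Optimal Separable Concave Surrogate for Coupon-Collector Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

In reward-free reinforcement learning, an exploratory policy should produce a small dataset that contains every state-action pair. Zhang, Cai, Huang and Li (2021) measure this by the coupon-collector time $G$ of the state-action distribution, and they propose Rényi entropy as a surrogate for $G$. We determine how good such a surrogate can be. Consider tabular environments with $n$ pairs and objectives $\sum_{s,a}f(d(s,a))$, where $f$ is strictly concave, differentiable and chosen before the environment. The best worst-case approximation ratio for $G$ in this class is
$$(1+o(1))\,\frac{\ln n}{e\ln\ln n}.$$
It is attained by Rényi entropy of a negative order close to $-\ln n/\ln\ln n$. The lower bound uses deterministic two-action environments whose discount factor and initial distribution depend on $f$. With stochastic transitions allowed, the same order of growth holds for every fixed discount factor, and for Markov policies that collect whole episodes. We also find the ratio of every Rényi order $\alpha\le1$ up to absolute constants. Finally, we disprove the conjecture that small orders always give a smaller $G$ than Shannon entropy.

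## 1 Introduction

A reward-free agent gathers its data before it is told the task (Jin et al. 2020). A practical way to do so is to train one policy that maximizes an entropy of its own visitation distribution (Hazan et al. 2019). This needs only a density model and an RL algorithm, since the intrinsic reward of a state-action pair is a fixed function of its density. The designer still has to choose that function. We ask: *how small a dataset can the best choice guarantee?*

Zhang et al. (2021) supply a criterion. If the dynamics are known to be deterministic, one sample of each pair suffices to plan for every reward. The cost of a policy is then the expected number $G$ of samples needed to see all pairs. They replace $G$ by Rényi entropy of order $\alpha\in[0,1)$, because the two have similar contours. On the evidence of a search over two-state environments, they conjecture that a small order always gives a smaller $G$ than Shannon entropy (their Appendix B). They do not bound the loss caused by the replacement.

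Later work has mostly studied other criteria. The minimax cost of $\epsilon$-optimal planning is known up to logarithms (Ménard et al. 2021; Ridel and Cohen 2026). Versions of the objective $\sum\ln d$ underlie the algorithms of Li et al. (2024) and Ridel and Cohen (2026). Tarbouriech and Lazaric (2019) minimize a weighted sum of $1/d$. Al-Marjani, Tirinzoni and Kaufmann (2023) characterize adaptive coverage by a max-min problem.

The closest work is that of Gu, Mitra and Javidi (2026). They join these objectives in one family and show that it tends to the max-min objective. With unit weights, their family consists of the fair utilities of Mo and Walrand (2000), which are the Rényi objectives of order $\alpha\le0$. The objectives in our upper bounds are therefore known. The best guarantee for $G$ that we can extract from this literature is the factor $1+\ln n$ of the max-min policy (see Lemma A.1).

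We make the following contributions.

- (Section 3) No separable concave objective has a worst-case ratio below $(1-o(1))\ln n/(e\ln\ln n)$, and one Rényi order matches this bound, including its constant.
- (Section 3) We determine the worst-case ratio of every order $\alpha\le1$. We also give deterministic chains on which Shannon entropy is within a constant of optimal, while each fixed $\alpha\in(0,1)$ is exponentially worse.
- (Section 4) The upper bounds lose only a constant factor under constant multiplicative errors in the density model and in policy optimization.

## 2 Preliminary

A controlled Markov process (CMP) is a tuple $(\mathcal S,\mathcal A,\mathbb P,\mu,\gamma)$ with $S$ states, $A\ge2$ actions and $\gamma\in(0,1)$. We assume that every state is reachable from $\mu$. A policy $\pi$ has the state-action distribution $d^\pi(s,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr(s_t=s,a_t=a)$. These distributions form the polytope $\mathcal K$ of nonnegative solutions to the flow equations (Puterman 1994):
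$$\sum_a d(s,a)=(1-\gamma)\mu(s)+\gamma\sum_{s',a'}\mathbb P(s|s',a')\,d(s',a').\tag{1}$$
The return under a reward $r$ is $J(\pi;r)=\langle d^\pi,r\rangle/(1-\gamma)$.

The expected number of independent samples from $d$ needed to see all pairs is (Flajolet, Gardy and Thimonier 1992)
$$G(d)=\int_0^\infty\Big(1-\prod_i(1-e^{-d_it})\Big)dt=\mathbb E\max_i\frac{X_i}{d_i},\tag{2}$$
where the $X_i$ are independent exponential variables of mean one. We use (2) for all nonnegative vectors and put $G^*=\min_{\mathcal K}G$. Throughout, $h_k=\sum_{j\le k}1/j$ and $L=\ln n$.

A *separable concave objective* is $\sum_if(d_i)$, where $f:[0,1]\to[-\infty,\infty)$ is continuous, and is finite, differentiable and strictly concave on $(0,1)$. Its intrinsic reward $f'$ is continuous and strictly decreasing. It has a unique maximizer $d^f\in\mathcal K$. Its *approximation ratio* is
$$\rho_n(f)=\sup\frac{G(d^f)}{G^*},$$
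where the supremum is over all CMPs with $SA\le n$.

The Rényi objectives are
$$f_1(x)=-x\ln x,\qquad f_0(x)=\ln x,\qquad f_\alpha(x)=x^\alpha/\alpha\quad(\alpha<1,\ \alpha\ne0).$$
We write $d^{(\alpha)}$ for their maximizers. For $\alpha\notin\{0,1\}$, this distribution maximizes $\frac{\operatorname{sgn}\alpha}{1-\alpha}\ln\sum_id_i^\alpha$, the Rényi entropy with the sign convention for negative orders. For every $\alpha<1$ the intrinsic reward is $d^{\alpha-1}$, as in the MaxRenyi algorithm of Zhang et al.

## 3 The best objective for the exploration phase

We first compare Rényi entropy with Shannon entropy. We then compare all orders, and finally all separable concave objectives.

**Is a small order always better than Shannon entropy?** It is not. A longer version of the five-state chain of Zhang et al., followed by a corridor, is a counterexample.

**Theorem 3.1.** *Fix $\gamma\in(0,1)$.*

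*(a) For every $S\ge2$ there is a deterministic two-action CMP with $S$ states and one start state on which*
$$G(d^{(1)})\le C\,G^*\qquad\text{and}\qquad G(d^{(\alpha)})\ge C^{-1}e^{cS}\,G(d^{(1)})\quad\text{for all }\alpha\in(0,1).$$
*Here $C$ depends only on $\gamma$, and $c>0$ only on $\gamma$ and $\alpha$.*

*(b) For every $R$ there are a stochastic two-action CMP and an $\alpha_0>0$ such that $G(d^{(\alpha)})\ge R\,G(d^{(1)})$ for all $\alpha\in[0,\alpha_0]$.*

The proof is in Appendix B. Part (a) refutes the conjecture when the order is fixed in advance. Part (b) refutes it when the order tends to zero on a fixed environment.

**Which order should be used?** The next theorem covers the whole family.

**Theorem 3.2.** *Let $n\ge6$. If $0<\alpha\le1$, then $\rho_n(f_\alpha)=\infty$. If $\alpha\le0$ and $q=1-\alpha$, then*
$$\rho_n(f_\alpha)=\Theta\left(\min\{q,\ln n\}\Big(1+\frac{(n\ln n)^{1/q}}{\ln n}\Big)\right),$$
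*with absolute constants. The lower bounds hold on deterministic two-action CMPs, with $\gamma$ and $\mu$ chosen as part of the instance.*

| Order | Objective | Worst-case ratio |
|---|---|---|
| $0<\alpha\le1$ | Rényi or Shannon entropy | $\infty$ |
| $\alpha=0$ | $\sum\ln d_i$ | $\Theta(n)$ |
| $\alpha=-1$ | $-\sum1/d_i$ | $\Theta(\sqrt{n/\ln n})$ |
| $\alpha=-\ln n/\ln\ln n$ | $-\sum d_i^\alpha$ | $\Theta(\ln n/\ln\ln n)$ |
| $\alpha\le-\ln n$ | nearly max-min | $\Theta(\ln n)$ |

**Can another entropy do better?** Our main result is that no separable concave objective improves even the leading constant.

**Theorem 3.3.** *Let $\alpha_n=-h_n/\ln h_n$. As $n\to\infty$,*
$$\rho_n(f_{\alpha_n})\le(1+o(1))\frac{\ln n}{e\ln\ln n}.$$
*Conversely, for every separable concave objective $f$, which may depend on $n$, there is a deterministic two-action CMP with $\lfloor n/2\rfloor$ states on which*
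$$\frac{G(d^f)}{G^*}\ge(1-o(1))\frac{\ln n}{e\ln\ln n}.$$
*The CMP, including $\gamma$ and $\mu$, depends on $f$. The $o(1)$ term does not.*

Theorems 3.2 and 3.3 are proved in Appendices C and D. The idea of the lower bound is to follow the intrinsic reward while the density falls by a factor $\ln n$. If the reward grows by much less than a factor $n$, a large group of common pairs outweighs a small group of rare ones. Otherwise, the reward grows by about $n^{1/\ln\ln n}$ over some interval on which the density falls only by a factor $e$. A single pair then outweighs about $n^{1/\ln\ln n}$ pairs that are almost as rare. Collecting that many pairs costs the logarithm of their number.

**Do the modelling choices matter?** Theorem 3.3 lets the adversary choose $\gamma$, and $G$ treats samples as independent. Neither choice is responsible for the rate.

An *episodic* CMP has its states arranged in layers, with every state reachable and $A\ge2$. In this setting $d^\pi(s,a)$ is the probability that an episode contains $(s,a)$, and $n$ bounds the number of pairs over all layers. Let $T(\pi)$ be the expected number of complete episodes of a Markov policy $\pi$ needed to see all pairs. Let $\pi^f$ be a Markov policy that induces $d^f$.

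**Theorem 3.4.** *Allow stochastic transitions.*

*(a) For every $\gamma\in(0,1)$ and every separable concave $f$, some two-action CMP with discount $\gamma$, one start state and at most $n$ pairs has*
$$\frac{G(d^f)}{G^*}\ge\Big(\frac{2}{3e}-o(1)\Big)\frac{\ln n}{\ln\ln n},$$
*uniformly in $f$ and $\gamma$.*

*(b) Over episodic CMPs, the smallest worst-case value of $T(\pi^f)/\inf_{\pi\text{ Markov}}T(\pi)$ among separable concave objectives is $\Theta(\ln n/\ln\ln n)$. The objective $f_{\alpha_n}$ attains this order.*

The proof is in Appendix E.

## 4 Method

By the chain rule, the policy gradient of $\sum_if_\alpha(d_i^\pi)$ is proportional to the gradient of $J(\pi;r)$ with $r=(d^\pi)^{\alpha-1}$ held fixed. A negative order therefore changes only the exponent of the intrinsic reward. A large exponent magnifies the errors of the density model in the reward, but it does not magnify their effect on $G$.

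**Proposition 4.1.** *Consider a CMP with at most $n$ pairs, and let $q,\beta,c\ge1$. Suppose that a policy $\pi$ and a positive vector $\hat d$ satisfy*
$$d^\pi/c\le\hat d\le c\,d^\pi,\qquad \max_{\pi'}J(\pi';\hat d^{-q})\le\beta\,J(\pi;\hat d^{-q}).$$
*Then, with $Z=\sum_{k=1}^nh_k^{1-q}$,*
$$G(d^\pi)\le\beta c^2\min\{\Gamma(q+1)^{1/q},h_n\}\,Z^{1/q}\,G^*.\tag{3}$$

The proof is in Appendix C. The maximizer $d^{(1-q)}$ satisfies the hypotheses with $\beta=c=1$. For $q=1-\alpha_n$ we show that $Z\le eh_n$. For example, with $n=10^6$ the reward is about $d^{-6.4}$, and (3) guarantees a ratio below 6.

## 5 Conclusion

Among separable concave surrogates for the coupon-collector time, the Rényi family contains an asymptotically optimal member. Its order is negative, so it lies outside the range considered by Zhang et al.

The lower bound concerns intrinsic rewards that are a fixed function of the local density. It is not a computational barrier: by (2), $G$ is itself convex, although each of its partial derivatives depends on the whole distribution. Our criterion also requires every pair to be seen. Guarantees for $\epsilon$-optimal planning, including that of Zhang et al., may ignore very rare pairs and are unaffected. We have not analyzed the number of interactions needed to train the exploratory policy.

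## A Two standard lemmas

**Lemma A.1.**

*(a) If $k$ entries of $d$ are at most $x$, then $G(d)\ge h_k/x$.*

*(b) If the entries are split into groups, and group $j$ has at most $k_j$ entries, all at least $x_j$, then $G(d)\le\sum_jh_{k_j}/x_j$.*

*(c) For $q\ge1$, $G(d)^q\le\Gamma(q+1)\sum_id_i^{-q}$.*

*Proof.* The maximum of $k$ of the $X_i$ has mean $h_k$. This gives (a). It gives (b) after we bound the overall maximum by the sum of the group maxima. For (c), Jensen's inequality gives $G(d)^q\le\sum_i\mathbb E(X_i/d_i)^q$. ∎

**Lemma A.2.** *Let $z\in\mathcal K$ be positive. If $\langle f'(z),d\rangle$ is constant over $d\in\mathcal K$, then $z=d^f$. This holds whenever some constant $c$ and function $V$ satisfy*
$$f'(z(s,a))-c=V(s)-\gamma\,\mathbb PV(s,a)\quad\text{for all }(s,a).\tag{4}$$
*Conversely, $d^{(\alpha)}$ is positive, and for every $c$ it satisfies (4) with some $V$.*

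*Proof.* The first claim is first-order optimality for a concave function. By (1), equation (4) gives $\langle f'(z),d\rangle=c+(1-\gamma)\langle\mu,V\rangle$ for all $d\in\mathcal K$.

For the converse, $\mathcal K$ contains a positive point and $f_\alpha'(0+)=\infty$, so the maximizer is positive. The Lagrange multipliers of (1) give (4) with $c=0$. Adding a constant to $V$ gives any other $c$. ∎

## B Proof of Theorem 3.1

The states are $1,\dots,S$, and the agent starts at $1$. The forward action moves $j$ to $j+1$, and moves $S$ to $1$. At states $j\le\ell$ the other action resets to $1$. At states $j>\ell$ it duplicates the forward action.

Write $m_j$ for the mass of state $j$, and $u_j,w_j$ for the masses of its forward pair and its other pair. Every policy has $m_1\ge1-\gamma$ and $m_{j+1}\le\gamma m_j$. Hence $m_j\le\gamma^{j-1}$ and $G^*\ge\gamma^{1-S}$. Below, $C$ denotes varying constants that depend only on $\gamma$.

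**(a)** Take $\ell=\lfloor(1-\gamma)S\rfloor$.

*Shannon entropy.* Let $z=d^{(1)}$, and choose $c$ so that the left side of (4) is $-\ln z(s,a)$. Unrolling (4) shows that $V$ is the value function of every policy under this nonnegative reward. Therefore $V\ge0$, and
$$V(j+1)\ge j\ln\frac1\gamma,\qquad (1-\gamma)V(1)=\sum_iz_i\ln\frac1{z_i}\le\sum_i\sqrt{z_i}\le\frac2{1-\sqrt\gamma}.$$
Comparing the two actions at a state $j\le\ell$ gives
$$w_j/u_j=e^{\gamma(V(1)-V(j+1))}\le C\gamma^{\gamma j}.$$
These ratios are summable, so $\prod_{j\le\ell}u_j/m_j\ge1/C$. For $j>\ell$, (4) gives $w_j=u_j$. It follows that $u_j\ge\gamma^j/C$ for all $j$.

Now evaluate $V(j)$ along the forward actions. For $j\le\ell$,
$$\ln\frac1{w_j}\le V(j)\le\sum_{i=j}^S\gamma^{i-j}\ln\frac1{u_i}+V(1)\le\frac{j\ln(1/\gamma)}{1-\gamma}+C.$$
Since $\ell/(1-\gamma)\le S$, summing geometric series gives $G(z)\le\sum_i1/z_i\le C\gamma^{-S}\le CG^*$.

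*Rényi entropy.* Let $z=d^{(\alpha)}$ and take $c=0$, so that again $V\ge0$. Put $Y_j=V(j)-\gamma V(1)$. For $j\le\ell$, the reset action gives $Y_j=w_j^{\alpha-1}$. Multiply (4) by $z(j,a)$ and sum over $a$:
$$m_jY_j=u_j^\alpha+w_j^\alpha+m_{j+1}\big(V(j+1)-V(1)\big)\le2m_j^\alpha+m_{j+1}Y_{j+1}.$$
The last term is absent when $j=S$. Iterating, for $j\le\ell$,
$$(w_j/m_j)^{\alpha-1}\le2\sum_{i=0}^{S-j}\gamma^{\alpha i}.\tag{5}$$
So each reset has probability at least $\eta=((1-\gamma^\alpha)/2)^{1/(1-\alpha)}$. Thus $G(z)\ge1/m_S\ge\gamma^{1-S}e^{\eta\ell}$, which proves (a).

**(b)** Take $\ell=S-1$. Let the forward action at $S-1$ succeed with probability $\delta$ and reset otherwise.

For Shannon entropy, the bound on $w_j/u_j$ is unchanged for $j\le S-2$, and $w_{S-1}/u_{S-1}\le e^{V(1)}\le C$. Hence $u_j\ge\gamma^j/C$ for $j<S$, and $u_S=w_S\ge\delta\gamma^S/C$. In particular $\delta V(S)$ stays bounded as $\delta\to0$. For $j<S$ we have
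$$\ln(1/w_j)\le V(j)\le\sum_{i<S}\ln(1/u_i)+\delta V(S)+V(1),$$
so these $w_j$ stay bounded away from zero. For small enough $\delta$, therefore, $G(d^{(1)})\le C/(\delta\gamma^S)$.

The derivation of (5) remains valid, including at $\alpha=0$. For $0\le\alpha\le1/(1+\log_2(2S))$ it gives
$$w_j/m_j\ge\big(2(S-j+1)\big)^{-1/(1-\alpha)}\ge\frac1{4(S-j+1)}.$$
Hence $m_S\le2\delta\gamma^{S-1}S^{-1/4}$, and $G(d^{(\alpha)})\ge S^{1/4}G(d^{(1)})/C$. Taking $S$ large proves (b). ∎

## C Proof of Proposition 4.1 and the upper bounds

We combine a first-order condition, as in Appendix C of Zhang et al., with a moment bound. A loss of order $n^{1/q}$ in the smallest coordinate is familiar from fair allocation (Bertsimas, Farias and Trichakis 2012). The gain here comes from using all the order statistics of the optimal distribution.

*Proof of Proposition 4.1.* Let $d$ attain $G^*$ and put $p=q-1$. By Lemma A.1(a), the $k$-th smallest entry of $d$ is at least $h_k/G^*$. Thus
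$$\min_id_i\ge1/G^*,\qquad\sum_id_i^{-p}\le(G^*)^pZ.$$
Let $Q=\sum_id_i\hat d_i^{-q}$. The hypotheses and Hölder's inequality give
$$Q\le\beta c\sum_i\hat d_i^{-p}=\beta c\sum_i(d_i\hat d_i^{-q})^{p/q}(d_i^{-p})^{1/q}\le\beta c\,Q^{p/q}\Big(\sum_id_i^{-p}\Big)^{1/q}.$$
Hence $\sum_i\hat d_i^{-q}\le G^*Q\le(\beta cG^*)^qZ$. By Lemma A.1(b) and (c),
$$G(\hat d)\le\min\{\Gamma(q+1)^{1/q},h_n\}\Big(\sum_i\hat d_i^{-q}\Big)^{1/q}.$$
Finally, $G(d^\pi)\le c\,G(\hat d)$ by (2). ∎

*Upper bound in Theorem 3.3.* Take $p=h_n/\ln h_n$. The convex function $t-p\ln t$ equals $1$ at $t=1$ and $0$ at $t=h_n$. Since $k\le e^{h_k}$, we get $kh_k^{-p}\le e$ for all $k\le n$. Thus $Z\le eh_n$ and $Z^{1/q}=1+o(1)$. Stirling's formula gives $\Gamma(q+1)^{1/q}=(1+o(1))q/e$, and (3) gives the claim. ∎

*Upper bound in Theorem 3.2.* The minimum in (3) is $O(\min\{q,L\})$. At most $e^{j+1}$ indices $k$ have $\lfloor h_k\rfloor=j$, so
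$$Z\le e\sum_{j=1}^{\lfloor h_n\rfloor}e^jj^{-p}.$$
The terms with $j<2p$ sum to at most $2e^{2p}$. For $j\ge2p$, successive terms grow by a factor of at least $e^{1-p/j}\ge\sqrt e$, so they sum to at most three times the last term. That term is at most $en(L/2)^{-p}$. Hence $Z\le C^q(1+nL^{1-q})$ for an absolute constant $C$. Substituting in (3) gives the claim. ∎

## D Proof of the lower bounds in Theorems 3.2 and 3.3

One family of deterministic CMPs gives all these bounds. Put $g(x)=f'(x)-f'(1/4)$. This function is positive, continuous and strictly decreasing on $(0,1/4)$.

**Lemma D.1 (Rings).** *Let $b\ge1$ and $m\ge0$ be integers, and put $k=2m+1$. Let $\Lambda>1$ and $0<y<x$. Suppose that*
$$b(k+1)+4\le n,\qquad b(k+\Lambda)x\le1/4,\qquad g(y)=\Lambda g(x).$$
*Then some deterministic two-action CMP with $\lfloor n/2\rfloor$ states has $G(d^f)\ge\max\{h_k/x,\ h_b/y\}$ and satisfies both of the following.*

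*(i) For every $\delta\in(0,1)$,*
$$G^*\le\frac{h_n}{(1-\delta)x}+\frac{h_b}{\delta x(1-e^{-(m+1)/\Lambda})}+4nh_n.$$

*(ii) If $b=1$, $k\le\Lambda/2$ and $0<t<y\Lambda/k$, then*
$$G^*\le\frac1{y-tk/\Lambda}+\frac{2h_k}t+4nh_n.$$

*Proof.* **The CMP.** Set $\gamma=1-1/\Lambda$. Take $b$ disjoint rings, each with states $0,\dots,m$. The forward action moves $i$ to $i+1$ modulo $m+1$. The other action is a self-loop at $i\ge1$, and at $i=0$ it is an *exit* to a common sink. Each ring thus has one exit pair and $k$ *inner* pairs. The remaining states, of which there is at least one, are padding. The sink and the padding states are absorbing.

In each ring put $\mu(0)=x+\Lambda y$, and $\mu(i)=2x$ for $i\ge1$. Give the sink initial mass $1/2-b(\Lambda-1)y$. Divide the mass $1/2-b(kx+y)$ equally among the padding states. These last two masses are at least $1/4$, and the total is one.

**The maximizer.** Let $z$ equal $x$ on inner pairs, $y$ on exits and $1/4$ on each sink pair. At each padding state, let $z$ split the initial mass equally between the actions. Substitution shows that $z$ satisfies (1).

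Take $c=f'(1/4)$. Let $V=\Lambda g(x)$ on the rings, $V=0$ at the sink, and $V(s)=\Lambda g(z(s,a))$ at padding states. Equation (4) holds on inner and absorbing pairs because $(1-\gamma)\Lambda=1$. It holds on exits because $g(y)=\Lambda g(x)$. So $z=d^f$, and Lemma A.1(a) gives the bound on $G(d^f)$.

**Competing distributions.** For real $t$, assign the following masses in each ring:

- $x+t$ to the self-loop at each $i\ge1$;
- $u_i=x+t(2\gamma^i-1)$ to the forward pair at $i$;
- $y'=y-t\kappa$ to the exit, where $\kappa=(1-\gamma^{m+1})+\gamma(1-\gamma^m)$.

On a ring, the flow equations read
$$u_i=\gamma u_{i-1}+(1-\gamma)(x-t)\quad(i\ge1),\qquad u_0+y'=(1-\gamma)x+y+\gamma u_m,$$
and both hold. When these masses are nonnegative, they extend to a point of $\mathcal K$ that acts uniformly at absorbing states. An absorbing state has at least its initial mass. So each absorbing pair has mass at least $1/(4n)$, and together they contribute at most $4nh_n$ in Lemma A.1(b). Note also that
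$$1-e^{-(m+1)/\Lambda}\le\kappa\le k/\Lambda.$$

For (i), take $t=-\delta x$. Inner pairs then have mass at least $(1-\delta)x$, and exits have mass at least $\delta x\kappa$. For (ii), inner pairs have mass at least $t(1-2m/\Lambda)\ge t/2$, and the exit has mass at least $y-tk/\Lambda$. Lemma A.1(b) gives both bounds. ∎

*Lower bound in Theorem 3.3.* Let $n$ be large, and put
$$x_0=n^{-3},\qquad \nu=\lceil\ln L\rceil,\qquad b_0=\lceil e^{L/\ln L}\rceil,\qquad N=\Big\lfloor\frac{n-4}{2b_0}\Big\rfloor.$$
Then $\ln N=(1-o(1))L$. In both cases below, $b,k,\Lambda\le n$ and $x\le x_0$, so $b(k+\Lambda)x\le1/4$.

*Case 1: $g(x_0e^{-\nu})\le Ng(x_0)$.* Apply the lemma with
$$b=b_0,\qquad m=N-1,\qquad x=x_0,\qquad y=x_0e^{-\nu},\qquad\Lambda=g(y)/g(x)\le N.$$
Use (i) with $\delta=(\ln L)^{-1/2}$. Since $h_b/\delta=o(L)$, we get $G^*\le(1+o(1))L/x$. On the other hand, $G(d^f)\ge h_b/y\ge L^2/(x\ln L)$. The ratio is at least $(1-o(1))L/\ln L$.

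*Case 2: $g(x_0e^{-\nu})>Ng(x_0)$.* Put $\Lambda=N^{1/\nu}$. Some $x=x_0e^{-j}$ with $0\le j<\nu$ satisfies $g(x/e)>\Lambda g(x)$. By continuity, there is $y\in(x/e,x)$ with $g(y)=\Lambda g(x)$.

Take $b=1$, and let $k$ be the largest odd integer not exceeding $\Lambda/L^4$. Then $\ln k=(1-o(1))L/\ln L$. Using (ii) with $t=L^2y$,
$$G^*\le\frac1{(1-L^{-2})y}+\frac{2h_k}{L^2y}+4nh_n=\frac{1+o(1)}y.$$
Since $G(d^f)\ge h_k/x\ge(\ln k)/(ey)$, the ratio is at least $(1-o(1))L/(e\ln L)$.

All error terms are bounded independently of $f$. ∎

*Lower bounds in Theorem 3.2.* Fix $b,m,\Lambda$, define $y$ by $g(y)=\Lambda g(x)$, and let $x\to0$. The term $4nh_n$ becomes negligible. For $\alpha<1$ and $q=1-\alpha$, we have $g(x)=x^{-q}-4^q$, so $x/y\to\Lambda^{1/q}$. For $\alpha=1$, we have $4y=(4x)^\Lambda$, so $x/y\to\infty$.

*Positive orders.* Take $b=1$, $m=0$ and $\delta=1/2$ in (i). Since $1-e^{-u}\ge u/2$ on $[0,1]$,
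$$\rho_n(f_\alpha)\ge\frac{\lim x/y}{2h_n+4\Lambda}.$$
This is infinite for $\alpha=1$. For $0<\alpha<1$ we have $1/q>1$, so it tends to infinity with $\Lambda$.

*Nonpositive orders.* Now $q\ge1$. We may assume that $n$ is large, since for bounded $n$ the claimed expression is bounded uniformly in $q$.

First take $b=1$, and let $k$ be the largest odd integer not exceeding $\min\{e^q,n-5\}$. Use (ii) with $\Lambda=2kh_k\le2e^{2q}$ and $t=h_ky$. This gives
$$\rho_n(f_\alpha)\ge\frac{h_k}{4\Lambda^{1/q}}=\Omega(\min\{q,L\}).$$
That suffices when $q>L$, because then $(nL)^{1/q}\le e^2$.

When $q\le L$, take also
$$b=\lceil e^{q/2}\rceil,\qquad m+1=\Big\lfloor\frac{n-4}{2b}\Big\rfloor,\qquad\Lambda=\frac{(m+1)h_n}{h_b}\ge\frac{nL}{4b^2}.$$
With $\delta=1/2$, (i) gives $G^*\le6h_n/x+4nh_n$. Since $h_b\ge q/2$ and $(4b^2)^{1/q}\le16e$,
$$\rho_n(f_\alpha)\ge\frac{h_b\Lambda^{1/q}}{6h_n}=\Omega\Big(\frac{q\,(nL)^{1/q}}L\Big).$$
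The two bounds together prove the claim. ∎

## E Proof of Theorem 3.4

We first construct a tree that works in both the discounted and the episodic setting. We then compare $T$ with $G$.

*Proof of (a).* **The CMP.** Choose $B=2^D\in[L^2,2L^2)$. Starting at the root, the agent makes $D$ choices in a binary tree. We call the $B$ pairs on the last level *doors*. Each door leads randomly to an absorbing state. The absorbing states are a set $U$ of $k$ states, a set $W$ of $\ell$ states, a sink, and padding states that bring the total to $\lfloor n/2\rfloor$. Their total mass is $\theta=\gamma^D$ under every policy.

In this appendix, put $g(x)=f'(x)-f'(\theta/4)$ and $\varphi(x)=xg(x)$. Let $x_0>0$ be sufficiently small in terms of $n$ and $\gamma$. Suppose that $0<u,w\le x_0$ satisfy
$$Bk\,\varphi(u)\le\ell\,\varphi(w).\tag{6}$$
Define
$$p_U=\frac{2ku}\theta,\qquad p_W=\frac{2\ell w}\theta,\qquad\lambda=\frac{(B-1)k\varphi(u)}{\ell\varphi(w)}\le1.$$
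The doors have the following transition probabilities, spread uniformly within each set.

| | $U$ | $W$ | padding | sink |
|---|---|---|---|---|
| door 1 | $Bp_U$ | $(1-\lambda)p_W$ | $\frac12-p_U-p_W$ | the rest |
| other doors | $0$ | $(1+\frac\lambda{B-1})p_W$ | $\frac12-p_U-p_W$ | the rest |

**The maximizer.** Let $z$ be the distribution of the uniform policy. Its pairs have mass $u$ in $U$, $w$ in $W$, and $\theta/4$ at the sink. Every door satisfies
$$\Pr(U)g(u)+\Pr(W)g(w)=p_Ug(u)+p_Wg(w).$$
Hence the absorbing states contribute the same amount to $\langle f'(z),d\rangle$ for all $d\in\mathcal K$. So does each level of the tree, because $z$ is constant on the level and the level's total mass is fixed. By Lemma A.2, $z=d^f$. In particular $G(d^f)\ge h_{2k}/u$.

**A competing distribution.** Let $z'$ come from the policy that goes to door 1 and then acts uniformly. Consider $(1-\delta)z+\delta z'$ with $\delta=L^{-1/2}$. Its pairs have mass at least $\delta Bu$ in $U$ and at least $(1-\delta)w$ in $W$. All other masses are bounded below in terms of $n$ and $\gamma$. For small enough $x_0$, Lemma A.1(b) gives
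$$\frac{G^*}{G(d^f)}\le2L^{-3/2}+\frac1{1-\delta}\cdot\frac{h_{2\ell}}{h_{2k}}\cdot\frac uw.\tag{7}$$

**Choice of parameters.** Take $\nu$ and $b_0$ as in Appendix D. If (6) holds for
$$(k,\ell,u,w)=(b_0,\lfloor n/4\rfloor,x_0e^{-\nu},x_0),$$
then the right side of (7) is at most $(1+o(1))(\ln L)/L$.

Otherwise, some $x=x_0e^{-j}$ with $0\le j<\nu$ has $\varphi(x/e)>\Lambda\varphi(x)$, where $\Lambda=(\lfloor n/4\rfloor/(Bb_0))^{1/\nu}$. Then (6) holds for
$$(k,\ell,u,w)=(\lfloor\Lambda/B\rfloor,1,x,x/e).$$
Here $\ln k=(1-o(1))L/\ln L$ and $h_2=3/2$, so the right side of (7) is at most $(3e/2+o(1))(\ln L)/L$. In both cases there is room for at least one padding state when $n$ is large. ∎

**Lemma E.1.** *In an episodic CMP, every Markov policy satisfies $G(d^\pi)/192\le T(\pi)\le5G(d^\pi)$.*

*Proof.* We may assume that $d=d^\pi$ is positive, since otherwise both quantities are infinite. Let $d_{(k)}$ be its $k$-th smallest entry, and put $M=\max_kh_k/d_{(k)}$. Then $1\le M\le G(d)$ by Lemma A.1(a). We compare both quantities with $M$. For $G$, such comparisons are classical (see Gordon et al. 2002).

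**Upper bounds.** The integrand in (2), and the probability that $t$ episodes miss some pair, are both at most
$$\sum_ie^{-td_i}\le\sum_{k\ge1}(k+1)^{-t/M}\le2^{2-t/M}\qquad(t\ge2M).$$
Integrating and summing give $G(d)\le4M$ and $T(\pi)\le1+4M\le5M$.

**Lower bound.** Let $k$ attain the maximum in $M$, and put $x=d_{(k)}$. If $k<8$, then $T(\pi)\ge1/x\ge M/3$. Assume now that $k\ge8$.

Let $I$ be the set of pairs with $d(s,a)\le x$ and $\pi(a|s)\le1/2$. A state has at most one action of probability above $1/2$, and its other actions then have smaller mass. Since $A\ge2$, this shows that $|I|\ge k/2$.

Run $t=\lfloor(\ln k)/(6x)\rfloor$ episodes, and let $N_s$ count the visits to $s$. Let $E$ be the event that every pair in $I$ is seen, and put
$$Y=\sum_{(s,a)\in I}(1-\pi(a|s))^{N_s}.$$
Define $E_j$ and $Y_j$ in the same way using only the pairs in layer $j$.

Condition on all $t$ episodes up to their states in layer $j$. The action counts at different states of that layer are independent multinomial vectors. Multinomial counts are negatively associated (Joag-Dev and Proschan 1983), so the probability that several of them are all positive is at most the product of the individual probabilities. Thus $E_j$ has conditional probability at most $e^{-Y_j}$. Taking conditional expectations from the last layer backwards gives $\mathbb E[\mathbf 1_Ee^Y]\le1$.

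For $(s,a)\in I$ we have $\mathbb E[\pi(a|s)N_s]\le tx$. By Markov's inequality, with probability at least $1/2$ the average of $\pi(a|s)N_s$ over $I$ is at most $2tx$. On this event, the bound $1-v\ge4^{-v}$ for $v\in[0,1/2]$ and Jensen's inequality give
$$Y\ge|I|\,16^{-tx}\ge\sqrt k/2.$$
Therefore $\Pr(E)\le1/2+e^{-\sqrt k/2}\le3/4$. It follows that
$$T(\pi)\ge\frac{t+1}4\ge\frac{\ln k}{24x}\ge\frac M{48}\ge\frac{G(d)}{192}.\qquad∎$$

*Proof of (b).* The occupancy vectors of Markov policies in an episodic CMP form a compact convex set with a positive point. The argument of Appendix C uses only first-order optimality over such a set, so it gives $G(d^{(\alpha_n)})/G^*=O(L/\ln L)$.

For the lower bound, use the tree of part (a) with the absorbing states as the last layer. Every layer has mass one, so $\theta=1$, and the proof is otherwise unchanged. Lemma E.1 transfers both bounds from $G$ to $T$. ∎
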